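\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{amsmath}

\makeatletter
\let\theoremstyle\undefined
\makeatother

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Bayesian Optimisation with Movement Penalty: Counterexamples and a Short Proof of the Corrected Regret Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Movement penalties allow a source-seeking robot to trade information against travel. Miller et al.\ (2026) state a sublinear regret bound for one such Bayesian optimisation strategy, GP-DUCB. This paper shows that the theorem is false as stated, so it has no proof at full strength: the bound can fail for every positive penalty, and the regret can be linear. The identical bound is then proved for all penalties after one coefficient of the strategy is raised, by an amount that cannot be reduced. The proof is short and self-contained, and replaces the usual discretisation with a comparison of volumes.
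\end{abstract}

\end{frontmatter}

\section{Introduction}
An aerial vehicle searching for a radioactive source spends its battery on two activities: counting gamma rays and flying between measurement positions. A useful guidance strategy must economise on both while still finding the maximum of the radiation field. Bayesian Optimisation (BO) addresses the first cost by modelling the field as a Gaussian Process (GP) and choosing each measurement from the posterior.

The standard guarantee for BO is the regret bound of \cite{Srinivas2012} for the Gaussian Process Upper Confidence Bound (GP-UCB) strategy. On a continuous domain, its proof combines a confidence bound at the measured positions, a second confidence bound on a sequence of ever finer grids, a rounding estimate, and an information-gain inequality. Longer analyses give sharper rates for particular kernels \citep{Iwazaki2025, Zheng2026}.

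Several methods also address the cost of travel. \cite{Marchant2012} subtract a distance penalty from the acquisition function, \cite{Ramesh2022} use techniques from metrical task systems, and \cite{Chen2024} visit batches of positions along short tours. Closest to this paper is \cite{Miller2026}, whose Gaussian Process Distance Upper Confidence Bound (GP-DUCB) strategy discounts the exploration bonus by the squared distance travelled. Their Theorem~1 asserts that, for every bounded penalty, the regret with switching costs is at most an explicit multiple of the GP-UCB bound. The argument follows the grid-based analysis and imports three of its lemmas.

However, that theorem is false, so no proof of it can be given as it stands. This paper disproves it and gives a short proof of a corrected theorem. The correction keeps the hypotheses, the switching cost, the regret and every constant in the bound. It changes one coefficient of the acquisition function, and no smaller change of that coefficient works in general. For the unchanged strategy, the stated bound is recovered under decaying penalties, and sublinear regret is recovered up to a sharp threshold on the penalty.

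The proof needs no grid and only one confidence estimate. The positions at which that estimate fails occupy less volume than a shrunken copy of the domain around the maximiser, so it holds at some nearly optimal position. Shrinking a convex set towards an optimum and comparing volumes is the device used by \cite{Blum1999} for universal portfolios; we are not aware of an earlier use for GP-UCB. The information-gain step is due to \cite{Srinivas2012} and is reproved in full. The counterexamples make rigorous, for GP-DUCB, an informal warning of \citet[Section~1]{Chen2024} that a movement penalty can trap a strategy at the lower of two distant peaks. A related failure, for GP-UCB with a constant confidence parameter, is proved by \cite{Takeno2025}.

Section~\ref{sec:background} lists the external facts that are used. Sections~\ref{sec:problem} and~\ref{sec:gp} fix the model and the posterior notation. Section~\ref{sec:movement} states the original claim, locates the error in its proof, and proves the corrected theorem. The counterexamples are in Section~\ref{sec:counter}, and Section~\ref{sec:conclusion} concludes.

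\section{Background}\label{sec:background}
If $X$ is a centred Gaussian variable with standard deviation at most $s$, then
\begin{equation}
    \Pr\{X>us\}\leq e^{-u^2/2}, \qquad u\geq 0. \label{eq:tail}
\end{equation}
The upper bounds use no Gaussian theory beyond \eqref{eq:tail} and the formulas of GP regression.

The last counterexample concerns the Mat\'ern 5/2 kernel on $[0,1]$,
\begin{equation}
    k(x,x')=\big(1+\sqrt5\,u+\tfrac53u^2\big)e^{-\sqrt5\,u},\quad u=|x-x'|. \label{eq:matern}
\end{equation}
Its increments have variance at most $\frac53u^2$, and it satisfies the derivative condition \eqref{eq:derivative} below (\citealp[Theorem~5]{Ghosal2006}; see also \citealp{Srinivas2012}). Its reproducing kernel Hilbert space, with norm $\|\cdot\|_k$, is the Sobolev space $H^3[0,1]$, and so contains every smooth function \citep[Chapter~10]{Wendland2005}. The support of a centred Gaussian measure on $C[0,1]$ is the closure of this Hilbert space \citep[Lemma~5.1]{Vaart2008}. Hence, under \eqref{eq:matern}, every open ball of $C[0,1]$ has positive probability.

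\section{Problem Formulation}\label{sec:problem}
Let $\Omega\subset[0,r]^d$ be non-empty, compact and convex. The field $\phi\sim\mathcal{GP}(0,k)$ has continuously differentiable sample paths, and $x^*$ denotes a maximiser of $\phi$ on $\Omega$. The kernel is assumed \emph{admissible}: $k(x,x)\leq1$, and there are $a,b>0$ such that, for all $L>0$ and $j=1,\dots,d$,
\begin{equation}
    \Pr\Big\{\sup_{x\in\Omega}\Big|\frac{\partial\phi}{\partial x_j}\Big|>L\Big\}\leq a\,e^{-(L/b)^2}. \label{eq:derivative}
\end{equation}
The vehicle starts at $x_0\in\Omega$. At iteration $t\geq1$, a strategy selects $x_t\in\Omega$ as a measurable function of the past measurements and receives
\begin{equation*}
    y_t=\phi(x_t)+\sigma(x_t)\xi_t.
\end{equation*}
Here, $\sigma(\cdot)>0$ is a known function and the $\xi_t$ are standard normal, independent of each other and of $\phi$.

This formulation makes explicit three conventions that \cite{Miller2026} need in order to apply the lemmas of \cite{Srinivas2012}: the normalisation of $k$, the validity of \eqref{eq:derivative} for every $L$, and a known noise variance. The counterexamples satisfy all three.

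\section{Bayesian Optimisation with Heteroscedastic Noise}\label{sec:gp}
Let $K_t=[k(x_i,x_j)]_{i,j=1}^t$, $Q_t=\diag(\sigma^2(x_i))_{i=1}^t$, $\boldsymbol{k}_t(x)=(k(x_i,x))_{i=1}^t$ and $\mathbf{y}_t=(y_i)_{i=1}^t$. Given the first $t$ measurements, $\phi$ is a GP with mean and variance \citep{Rasmussen2006}
\begin{align}
    \mu_t(x)&=\boldsymbol{k}_t^\top(x)(K_t+Q_t)^{-1}\mathbf{y}_t, \label{eq:mean}\\
    \sigma_t^2(x)&=k(x,x)-\boldsymbol{k}_t^\top(x)(K_t+Q_t)^{-1}\boldsymbol{k}_t(x). \label{eq:variance}
\end{align}
Fix $\delta\in(0,1)$ and set
\begin{gather*}
    L\doteq b\sqrt{\log(4da/\delta)},\quad \lambda_t\doteq t^2rdL,\quad \delta_t\doteq\frac{3\delta}{2\pi^2t^2},\\
    \beta_t\doteq2\log(1/\delta_t)+2d\log\lambda_t.
\end{gather*}
This is the $\beta_t$ of both \cite{Srinivas2012} and \cite{Miller2026}, and as there it is taken to be a positive real number. It increases with $t$, and
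\begin{equation}
    e^{-\beta_t/2}=\delta_t\lambda_t^{-d},\qquad \sum_{t\geq1}\delta_t=\delta/4. \label{eq:beta}
\end{equation}
The confidence width and the estimation error are
\begin{equation*}
    w_t(x)\doteq\beta_t^{1/2}\sigma_{t-1}(x),\qquad e_t(x)\doteq\phi(x)-\mu_{t-1}(x).
\end{equation*}
GP-UCB maximises $\mu_{t-1}+w_t$. Its regret is measured against $G_T\doteq\sqrt{C_1T\beta_T\gamma_T}$, where\footnote{\cite{Miller2026} take the maximum in $C_1$ over $1<t\leq T$, which is empty at $T=1$. The index $t=1$ is included here. This has no effect on the counterexamples, whose noise variance is constant.}
\begin{align*}
    C_1&\doteq\max_{1\leq t\leq T}\frac{8}{\log(1+\sigma^{-2}(x_t))},\\
    \gamma_T&\doteq\sup_{x_1,\dots,x_T\in\Omega}\tfrac12\log\det(I+Q_T^{-1}K_T).
\end{align*}
The quantity $\gamma_T$ is the maximum information gain.

\section{Bayesian Optimisation with \\ Movement Penalty}\label{sec:movement}
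Given penalties $0\leq\rho_t\leq C$, the switching cost and regret of \cite{Miller2026} are
\begin{gather*}
    c_t(x)\doteq2\rho_tw_t(x)\|x-x_{t-1}\|_2^2,\\
    r_t\doteq\phi(x^*)-\phi(x_t)+c_t(x_t),\qquad R_T\doteq\sum_{t=1}^Tr_t.
\end{gather*}
For $\theta\in[0,1]$, consider the strategy
\begin{equation}
\begin{aligned}
    x_t&\in\argmax_{x\in\Omega}A_t(x),\\
    A_t&\doteq\mu_{t-1}+(1+2\theta\rho_tr^2d)\,w_t-c_t,
\end{aligned}\label{eq:strategy}
\end{equation}
with any measurable rule for ties. GP-DUCB is the case $\theta=0$. For that case, Theorem~1 of \cite{Miller2026} asserts
\begin{equation}
    \Pr\Big\{R_T\leq(1+Cr^2d)\,G_T+\frac{\pi^2}{6}\ \ \forall T\geq1\Big\}\geq1-\delta. \label{eq:claim}
\end{equation}

The error is in the first display of their proof. Comparing $x_t$ with a grid point $z$ near $x^*$ gives
\begin{equation*}
    r_t\leq2w_t(x_t)+2\rho_tw_t(z)\|z-x_{t-1}\|_2^2+t^{-2},
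\end{equation*}
whereas that display has $w_t(x_t)$ in place of $w_t(z)$. Information gain controls the width only at measured positions, and the penalty may prevent any measurement near $z$.

The choice $\theta=1$ adds just enough exploration bonus to absorb this term. The resulting strategy is still GP-DUCB, run with $(\kappa_t^2\beta_t,\rho_t/\kappa_t)$ in place of $(\beta_t,\rho_t)$, where $\kappa_t=1+2\rho_tr^2d$. This substitution leaves $c_t$, and hence the definition of $R_T$, unchanged. Nearby positions are still preferred, but the net exploration bonus never falls below that of GP-UCB.

\subsection{Regret Analysis}\label{sec:regret}
The analysis rests on two lemmas, both valid for any strategy. Fix $x\in\Omega$. Given the first $t-1$ measurements, $x_t$ is determined, and $e_t(x)-e_t(x_t)$ is a centred Gaussian with standard deviation at most $\sigma_{t-1}(x)+\sigma_{t-1}(x_t)$. By \eqref{eq:tail}, for $q>0$,
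\begin{equation}
    \Pr\big\{e_t(x)-e_t(x_t)>q\,[w_t(x)+w_t(x_t)]\big\}\leq e^{-q^2\beta_t/2}. \label{eq:confidence}
\end{equation}
The main result uses only $q=1$. Define the set of misjudged positions
\begin{equation*}
    B_t\doteq\{x\in\Omega: e_t(x)-e_t(x_t)>w_t(x)+w_t(x_t)\}.
\end{equation*}
Lemma~\ref{lem:volume} shows that $B_t$ is too small to contain every nearly optimal position.
\vspace{2mm}

\begin{lemma}\label{lem:volume}
With probability at least $1-\delta/2$, for every $t\geq1$ there is $z_t\in\Omega\setminus B_t$ with $\phi(z_t)\geq\phi(x^*)-t^{-2}$.
\end{lemma}
\begin{proof}
Let $\nu$ be the uniform probability measure on $\Omega$, taken in its affine hull. Fubini's theorem, \eqref{eq:confidence} and \eqref{eq:beta} give $\mathbb{E}\,\nu(B_t)\leq\delta_t\lambda_t^{-d}$. By Markov's inequality, $\nu(B_t)<\lambda_t^{-d}$ for all $t$, except with probability at most $\delta/4$. By \eqref{eq:derivative} and convexity, $\phi$ is $L$-Lipschitz in the $1$-norm, except with probability at most $dae^{-(L/b)^2}=\delta/4$. Suppose both properties hold.

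If $\lambda_t\geq1$, the set $x^*+\lambda_t^{-1}(\Omega-x^*)$ lies in $\Omega$ and has measure at least $\lambda_t^{-d}$, so it contains a point $z_t\notin B_t$. If $\lambda_t<1$, take $z_t=x_t\notin B_t$. In both cases $\|z_t-x^*\|_1\leq rd/\lambda_t$, and so $\phi(x^*)-\phi(z_t)\leq Lrd/\lambda_t=t^{-2}$.
\end{proof}

Lemma~\ref{lem:information} is the information-gain argument of \citet[Lemmas~5.3 and~5.4]{Srinivas2012}, with the heteroscedastic constant of \cite{Miller2026}.
\vspace{2mm}

\begin{lemma}\label{lem:information}
For every $T\geq1$,
\begin{equation*}
    4\sum_{t=1}^T\sigma_{t-1}^2(x_t)\leq C_1\gamma_T \quad\text{and}\quad 2\sum_{t=1}^Tw_t(x_t)\leq G_T.
\end{equation*}
\end{lemma}
\begin{proof}
Write $s_t=\sigma_{t-1}^2(x_t)\in[0,1]$ and $p_t=\sigma^{-2}(x_t)$. By \eqref{eq:variance}, the Schur complement of $K_{t-1}+Q_{t-1}$ in $K_t+Q_t$ is $p_t^{-1}+s_t$. Hence $\det(I+Q_T^{-1}K_T)=\prod_{t\leq T}(1+p_ts_t)$. Concavity of the logarithm gives
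\begin{equation*}
    8s_t/C_1\leq s_t\log(1+p_t)\leq\log(1+p_ts_t).
\end{equation*}
Summing proves the first inequality. The second follows by the Cauchy--Schwarz inequality, as $\beta_t\leq\beta_T$.
\end{proof}

The corrected theorem follows by comparing $x_t$ with $z_t$.
\vspace{2mm}

\begin{theorem}[Main Result]\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $\delta\in(0,1)$, $0\leq\rho_t\leq C$ and $\theta\in[0,1]$. Under \eqref{eq:strategy}, with probability at least $1-\delta/2$, for all $T\geq1$,
\begin{equation}
\begin{aligned}
    R_T\leq{}&(1+\theta Cr^2d)\,G_T+\frac{\pi^2}{6}\\
    &+2(1-\theta)\,r^2d\,\beta_T^{1/2}\sum_{t=1}^T\rho_t.
\end{aligned}\label{eq:main}
\end{equation}
In particular, for $\theta=1$ the bound \eqref{eq:claim} holds for every $C$.
\end{theorem}
\begin{proof}
Take $z_t$ from Lemma~\ref{lem:volume}. As $z_t\notin B_t$,
\begin{align*}
    r_t\leq{}&\mu_{t-1}(z_t)+w_t(z_t)\\
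    &-\mu_{t-1}(x_t)+w_t(x_t)+c_t(x_t)+t^{-2}.
\end{align*}
Put $\eta_t=2(1-\theta)\rho_tr^2d\,\beta_t^{1/2}$. Since $c_t\leq2\rho_tr^2d\,w_t$ and $w_t\leq\beta_t^{1/2}$ on $\Omega$,
\begin{equation*}
    \mu_{t-1}(z_t)+w_t(z_t)\leq A_t(z_t)+\eta_t\leq A_t(x_t)+\eta_t.
\end{equation*}
On substituting the definition of $A_t(x_t)$, the mean and the switching cost cancel, leaving
\begin{equation*}
    r_t\leq2(1+\theta\rho_tr^2d)\,w_t(x_t)+t^{-2}+\eta_t.
\end{equation*}
Sum over $t\leq T$ and apply Lemma~\ref{lem:information}.
\end{proof}

With $C=0$, this is also a grid-free proof of Theorem~2 of \cite{Srinivas2012}.

\subsection{Guarantees for the Unchanged Strategy}
The original bound remains true when the penalty decays, for example when $\rho_t\leq C/(2\sqrt t)$.
\vspace{2mm}

\begin{corollary}\label{cor:decay}
Let $\theta=0$ and $k(x,x)=1$ on $\Omega$. If $\sum_{t\leq T}\rho_t\leq C\sqrt T$ for all $T$, then \eqref{eq:claim} holds.
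\end{corollary}
\begin{proof}
Lemma~\ref{lem:information} gives $C_1\gamma_T\geq4\sigma_0^2(x_1)=4$. The last term of \eqref{eq:main} is therefore at most $2Cr^2d\sqrt{T\beta_T}\leq Cr^2d\,G_T$.
\end{proof}

For small penalties that do not decay, the average regret still vanishes. This recovers the conclusion of Corollary~1 of \cite{Miller2026} in that range.
\vspace{2mm}

\begin{proposition}\label{prop:threshold}
Let $\theta=0$ and $2Cr^2d\leq1$, and suppose that $G_T=o(T)$. Then $R_T/T\to0$ almost surely.
\end{proposition}
\begin{proof}
Fix $x\in\Omega$ with $q\doteq1-2C\max_{x'\in\Omega}\|x-x'\|_2^2>0$. Call $t$ exceptional if the event in \eqref{eq:confidence} occurs. This has probability $O(t^{-2q^2})$, so the sum of $1/t$ over exceptional $t$ has finite expectation. By Kronecker's lemma, the exceptional iterations almost surely have density zero.

At an exceptional iteration, $r_t\leq\max\phi-\min\phi+w_t(x_t)$, because $c_t\leq w_t$. At any other iteration, the inequalities $\mu_{t-1}(x)+qw_t(x)\leq A_t(x)\leq A_t(x_t)$ give
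\begin{equation*}
    r_t\leq\phi(x^*)-\phi(x)+2w_t(x_t).
\end{equation*}
By Lemma~\ref{lem:information}, $\limsup R_T/T\leq\phi(x^*)-\phi(x)$ almost surely.

The positions with $q>0$ are dense in $\Omega$. Indeed, they include every position that is not a vertex of $[0,r]^d$, and $q=1$ if $\Omega$ is a single point. Let $x$ range over a countable dense set of them, and use the continuity of $\phi$.
\end{proof}

\section{Counterexamples}\label{sec:counter}
Throughout this section $\Omega=[0,1]$, $r=d=1$, $x_0=0$ and $\rho_t=C$ for all $t$. The kernels are non-negative, and the conclusions hold for every rule for ties.

\subsection{A Field with Two Peaks}
The first example disproves \eqref{eq:claim} for GP-DUCB. It also shows that neither the threshold in Proposition~\ref{prop:threshold} nor the value $\theta=1$ in Theorem~\ref{thm:main} can be improved in general.
\vspace{2mm}

\begin{theorem}\label{thm:counter}
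Let $\sigma(\cdot)\equiv1$.
\begin{enumerate}
\item[(a)] For $\theta=0$ and every $C>1/2$, there is an admissible kernel such that, for every $\delta\in(0,1)$, $G_T=O(\sqrt T\log T)$ and
\begin{equation*}
    \Pr\Big\{\liminf_{T\to\infty}R_T/T>0\Big\}\geq\frac18-\frac{\delta}{20}.
\end{equation*}
In particular, \eqref{eq:claim} fails for every $\delta\leq0.1$.
\item[(b)] For every $\theta\in[0,1)$ and every $C>0$, there is an admissible kernel for which \eqref{eq:claim} fails for all sufficiently small $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h\in(0,1/2]$ and $\epsilon\in(0,1]$, to be chosen below, and let $Z_1,Z_2$ be independent standard normal variables. Define
\begin{gather*}
    g(x)\doteq\big(\max\{1-x/h,0\}\big)^2,\\
    \phi(x)\doteq Z_1g(x)+\epsilon Z_2g(1-x).
\end{gather*}
The two bumps do not overlap, so $0\leq k\leq1$ and $|\phi'|\leq(2/h)(Z_1^2+Z_2^2)^{1/2}$. As $\Pr\{Z_1^2+Z_2^2>u^2\}=e^{-u^2/2}$, condition \eqref{eq:derivative} holds with $a=1$ and $b=\sqrt8/h$. The matrix $K_T$ has rank at most $2$ and trace at most $T$, so
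\begin{equation}
    G_T^2\leq(8/\log2)\,T\beta_T\log(1+T). \label{eq:ranktwo}
\end{equation}
Let $N$ be the event that $e_t(0)>w_t(0)$ for some $t$. Since $\lambda_t\geq b>5$, \eqref{eq:tail} and \eqref{eq:beta} give $\Pr(N)\leq\delta/20$.

Put $q\doteq\max\{1+2C(\theta-(1-h)^2),0\}$. We claim that, outside $N$, for every $T$,
\begin{equation}
    Z_1>\epsilon q\beta_T^{1/2}\ \Longrightarrow\ R_T\geq T(\epsilon Z_2-Z_1). \label{eq:trap}
\end{equation}
Assume the left side, and suppose that $x_0=\dots=x_{t-1}=0$ for some $t\leq T$. On $[0,h]$, both $\mu_{t-1}$ and $w_t$ equal $g$ times their value at $0$. On $[h,1]$ the posterior is still the prior, so $\mu_{t-1}(x)=0$ and $w_t(x)=\epsilon\beta_t^{1/2}g(1-x)$, which vanishes unless $x>1-h$. Therefore
\begin{align*}
    A_t(x)&\leq g(x)A_t(0) &&\text{on }[0,h],\\
    A_t(x)&\leq\epsilon q\beta_t^{1/2} &&\text{on }[h,1].
\end{align*}
Outside $N$, $A_t(0)\geq\mu_{t-1}(0)+w_t(0)\geq Z_1>\epsilon q\beta_t^{1/2}\geq0$, so $0$ is the unique maximiser of $A_t$. By induction $x_1=\dots=x_T=0$. As $\phi(x^*)\geq\phi(1)=\epsilon Z_2$, this proves \eqref{eq:trap}.

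(a) Take $\epsilon=1$, and $h$ so small that $2C(1-h)^2\geq1$. Then $q=0$. The event $\{0<Z_1<Z_2\}$ has probability $1/8$, and on its part outside $N$, \eqref{eq:trap} gives $R_T\geq T(Z_2-Z_1)$ for all $T$. The estimate of $G_T$ follows from \eqref{eq:ranktwo}. For $\delta\leq0.1$, the regret bound is thus violated with probability at least $0.12>\delta$.

(b) Take $h$ so small that $(1-h)^2>\theta$, which gives $q<1$. Then take $\epsilon$ so small that $\alpha\doteq(1+\epsilon^2)q^2<1$. Let $\delta\to0$ with $T=\lceil\log^2(1/\delta)\rceil$, so that $\beta_T=(2+o(1))\log(1/\delta)$. With $s=q\beta_T^{1/2}$, the event
\begin{equation*}
    F\doteq\{\epsilon s<Z_1<\epsilon(s+1),\ s+2<Z_2<s+3\}
\end{equation*}
has probability at least
\begin{equation*}
    \frac{\epsilon}{2\pi}\exp\Big(-\frac{\epsilon^2(s+1)^2+(s+3)^2}{2}\Big)=\delta^{\alpha+o(1)}.
\end{equation*}
Hence $\Pr(F\setminus N)>\delta$ for small $\delta$. On $F\setminus N$, \eqref{eq:trap} gives $R_T\geq\epsilon T$. In contrast, $\beta_T=O(\sqrt T)$, so $G_T=o(T)$ by \eqref{eq:ranktwo}.
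\end{proof}

The linear regret in (a) persists if the noise variance $v>0$ at $0$ depends on the field and is inserted into \eqref{eq:mean} and \eqref{eq:variance}. This covers the counting model $v=\phi(0)$ that motivates \cite{Miller2026}. After $n$ measurements at $0$ with total noise $S_n$,
\begin{equation*}
    A_{n+1}(0)=\frac{nZ_1+S_n+\sqrt{\beta_{n+1}v(n+v)}}{n+v}.
\end{equation*}
Given a field with $Z_1>0$, this is positive for all $n$ unless some $S_n<-\sqrt{\beta_{n+1}vn}$. By \eqref{eq:tail}, that again has probability at most $\delta/20$, and the induction is unchanged.

\subsection{The Mat\'ern Kernel}
The failure is not caused by the finite rank of the kernel above. It also occurs for the Mat\'ern 5/2 family used in the simulations of \cite{Miller2026}.
\vspace{2mm}

\begin{theorem}\label{thm:matern}
Let $\theta=0$ and let $k$ be given by \eqref{eq:matern}. For every sufficiently small $\delta$, there are $C>0$ and a constant noise variance for which \eqref{eq:claim} fails.
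\end{theorem}
\begin{proof}
Let $f$ interpolate linearly the values $0,-3,-3,3$ at $0,\frac13,\frac23,1$. By Section~\ref{sec:background}, $p\doteq\Pr\{\sup|\phi-f|<1\}>0$. Fix $\delta<p/2$ so small that $\lambda_1\geq1$. By \eqref{eq:confidence} and \eqref{eq:beta}, for any penalty and noise level, the event
\begin{equation*}
    F\doteq\{\sup|\phi-f|<1,\ \ 0\notin B_t\text{ for all }t\}
\end{equation*}
has probability at least $p-\delta/4>\delta$. For a large integer $n$, take
\begin{equation*}
    C=n^2,\qquad\sigma(\cdot)\equiv n^{-3},\qquad T=n^{12},
\end{equation*}
so that $\beta_T=O(\log n)$. We show that, on $F$, the vehicle stays in $[0,\frac13)$ up to time $T$.

First, $x_1=0$ because $A_1(x)=\beta_1^{1/2}(1-2Cx^2)$. Let $2\leq t\leq T$ and $\Delta=|x_t-x_{t-1}|$. From $0\notin B_t$ and $A_t(0)\leq A_t(x_t)$,
\begin{equation}
    \phi(0)-\phi(x_t)\leq c_t(0)+2w_t(x_t)(1-n^2\Delta^2). \label{eq:valley}
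\end{equation}
At a measured position, $\sigma_{t-1}\leq n^{-3}$, so $c_t(0)\leq2\beta_T^{1/2}/n$. Conditioning does not increase the variance of an increment, so $\sigma_{t-1}(x_t)\leq n^{-3}+2\Delta$. The last term of \eqref{eq:valley} is positive only if $\Delta<1/n$. Thus the right side is at most $8\beta_T^{1/2}/n$, which is below $1$ for large $n$. As $\phi(0)-\phi>1$ on $[\frac13,\frac23]$, the vehicle does not enter this interval.

Nor can it jump across. Suppose that $t\leq T$ is the first iteration with $x_t>\frac23$, so that $\Delta>\frac13$. Fix a smooth $\psi$ equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Write \eqref{eq:mean} as $\mu_{t-1}(x_t)=\sum_{i<t}\alpha_iy_i$. Dropping the noise contribution to the error variance, and then pairing with $\psi$, gives
\begin{equation*}
    \sigma_{t-1}(x_t)\geq\Big\|k(x_t,\cdot)-\sum_{i<t}\alpha_ik(x_i,\cdot)\Big\|_k\geq\frac1{\|\psi\|_k}.
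\end{equation*}
For large $n$, the right side of \eqref{eq:valley} is then at most
\begin{equation*}
    1-2\beta_1^{1/2}(n^2/9-1)/\|\psi\|_k<-5.
\end{equation*}
The left side exceeds $-5$ on $F$, a contradiction. Since $\phi(1)-\phi>1$ on $[0,\frac13]$, it follows that $R_T\geq T$ on $F$.

It remains to bound $\gamma_T$, by a low-rank splitting similar to that of \cite{Vakili2021}. Let $m=n^6$. For any $T$ fixed positions, write $K_T=K'+K''$, where $K''$ is the conditional covariance given $\phi(1/m),\dots,\phi(m/m)$. Both matrices are positive semidefinite, $K'$ has rank at most $m$ and trace at most $T$, and $\tr K''\leq4T/m^2=4$. By concavity of $\log\det$,
\begin{align*}
    \log\det(I+n^6K_T)&\leq\log\det(I+n^6K')+n^6\tr K''\\
    &\leq n^6\log(1+n^{18})+4n^6.
\end{align*}
As $C_1=8/\log(1+n^6)$, this gives $C_1\gamma_T=O(n^6)$. Therefore $(1+C)G_T+\pi^2/6=O(n^{11}\sqrt{\log n})$, which is less than $T$ for large $n$.
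\end{proof}

\section{Conclusions}\label{sec:conclusion}
The regret theorem stated for GP-DUCB by \cite{Miller2026} does not hold. Its bound can fail for every positive constant penalty, and on an interval the regret can be linear as soon as the penalty can make the exploration bonus negative. Raising the exploration coefficient from $1$ to $1+2\rho_tr^2d$ restores the stated bound, with the same constants and for all bounded penalties. The proof consists of one Gaussian tail estimate, a comparison of volumes and a determinant identity. The unchanged strategy keeps the bound under decaying penalties, and has vanishing average regret when $2Cr^2d\leq1$ and $G_T=o(T)$. The correction explores more than the original strategy, and its effect on battery-limited flights has not been evaluated here.

\end{document}
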